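# Sleeping Reinforcement Learning without Disclosure

Claude

*Autonomous unpublished manuscript*

## Abstract

In Sleeping Reinforcement Learning, the set of playable actions changes at random and is shown to the agent before it acts. We ask whether it has to be shown at all. In our protocol the agent submits a ranking of the actions, a controller executes the first available one, and only that action is reported.

When each available set may depend on the previous one, hiding the sets is costly. With three states and four actions the regret is $\Omega((HT)^{2/3})$, where $H$ is the horizon and the number of steps $T$ can be exponential in $H$. The exponent $2/3$ is tight among bounds polynomial in $H$.

Our main result is that, once this single dependence is removed, hiding is asymptotically free up to logarithmic factors. The available set may depend on the current state and on the previous state and action, with arbitrary correlations among actions. With $S$ states and $A$ actions, a polynomial-time algorithm then has regret $\widetilde{\mathcal O}(H\sqrt{SAT}+H^4SA)$ against the best policy *that sees the sets*. The leading term is the minimax rate of standard reinforcement learning. The report of the executed action cannot be dropped: without it, the regret is $\Omega(AH\sqrt{ST})$.

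## 1. Introduction

A Reinforcement Learning (RL) agent deployed on a physical system often shares control with a component that decides which actions are feasible. Drago, Mussi, and Metelli (2025) formalized this situation as *Sleeping RL* and compared two architectures. In the first, a *low-level controller* replaces an infeasible action after the agent has chosen it. In the second, a *filter* shows the feasible actions to the agent beforehand. They showed that the filter can give a strictly larger value. They also showed that, under independent availability, this value can be learned with regret $\widetilde{\mathcal O}(H\sqrt{SAT}+H^6S^3A2^A)$.

**Motivation.** The two architectures differ in two ways. The filter reveals the available set, and it also lets the agent choose what happens when its favorite action is missing. A controller can offer the second advantage without the first, by accepting a *ranking* and executing its first feasible entry. Such a controller can stop testing as soon as one action passes. It is also a "closest feasible action" rule, since the feasible one-hot vector nearest to a score vector is the one with the highest score. This leads to our question:

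*Can an agent that never sees the available sets learn as fast as one that does?*

For planning under independent availability, rankings are known to suffice (Boutilier et al., 2018). Learning is harder. Standard minimax-optimal algorithms evaluate several value functions on the same sample, whereas a hidden set answers one ranking and then disappears.

**Original Contributions.**

- In Section 2, we define the no-disclosure protocol and the class of *memoryless* availability models, which strictly contains the independent ones.
- In Section 3, we study Markovian availability. We prove that the optimal regret exponent among bounds polynomial in $H$ is $2/3$ (Theorems 3.1 and 3.2). With disclosure it is $1/2$.
- In Section 4, we prove the main result (Theorem 4.4). Under memoryless availability, our algorithm `RankQ` has regret $\widetilde{\mathcal O}(H\sqrt{SAT}+H^4SA)$. Compared with Theorem 5.2 of Drago et al., it observes less, covers more models, and has no exponential term. To our knowledge, it is the first minimax-optimal guarantee for RL with this feedback.
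- In Section 5, we show that also hiding the executed action costs a factor of at least $\sqrt A$ (Theorem 5.1).

Appendix A reviews related works and credits the techniques we borrow. Appendices B and C contain the omitted proofs.

## 2. The No-Disclosure Setting

**Sleeping MDPs.** We use the model of Drago et al. (2025). It has a state space $\mathcal S$ of size $S$, an action space $\mathcal A$ of size $A$, a horizon $H$, and an initial state $\bar s$. The transitions $P_h(\cdot|s,a)$ are unknown, and the rewards $R_h(s,a)\in[0,1]$ are known. At stage $h$, a nonempty set $\mathcal A_h\subseteq\mathcal A$ is available, drawn from an unknown model $C$. The interaction lasts $K$ episodes, and $T=KH$.

**Action Availability Models.** The first set has law $C_1(\cdot|\bar s)$. For the later sets we distinguish three nested classes.

- *Markovian:* $\mathcal A_h\sim C_h(\cdot\,|\,s_h,s_{h-1},a_{h-1},\mathcal A_{h-1})$.
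- *Memoryless:* $\mathcal A_h\sim C_h(\cdot\,|\,s_h,s_{h-1},a_{h-1})$.
- *Independent:* $\mathcal A_h\sim C_h(\cdot\,|\,s_h)$.

The first and third are those of Drago et al. None of them restricts the correlations among actions within a set.

> **Algorithm 1: Interaction Protocol — No Disclosure.** At each stage $h$ of each episode:
> 1. The agent observes $s_h$ and submits a ranking of $\mathcal A$.
> 2. The controller executes the highest-ranked action $a_h\in\mathcal A_h$.
> 3. The agent observes $a_h$ and earns $R_h(s_h,a_h)$. The next state is $s_{h+1}\sim P_h(\cdot|s_h,a_h)$.

**Example 1.** Let the available set be uniform on $\{\{1,2\},\{3\}\}$ in one model and uniform on $\{\{1\},\{3\}\}$ in another. Under the ranking $(1,2,3)$, the two models give identical feedback. Under $(2,1,3)$, action 2 is executed half of the time in the first model and never in the second. Thus even unlimited data from one ranking may not determine the value of another.

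**Regret.** Let $V^*_{\rm ND}$ be the largest expected return of a history-dependent policy under Algorithm 1. Let $V^*_{\rm PS}$ be the optimal value under *per-stage disclosure*, where $\mathcal A_h$ is seen before acting. An agent that sees the sets can simulate the controller, so $V^*_{\rm ND}\le V^*_{\rm PS}$.

**Definition 2.1** (No-Disclosure Regret). *The expected regret of an algorithm $\mathfrak A$ is*
$$\mathrm{Reg}(\mathfrak A,T):=KV^*_{\rm ND}-\mathbb E\Big[\sum_{k=1}^K\sum_{h=1}^H R_h(s_{k,h},a_{k,h})\Big].$$

In every result except Theorem 3.1, the instances involved satisfy $V^*_{\rm ND}=V^*_{\rm PS}$.

## 3. No Disclosure: Markovian Case

A hidden Markovian set makes the problem a partially observable MDP (POMDP). General POMDPs need a number of episodes exponential in $H$. This one does not, because all rankings taken together identify the law of the hidden set.

**Algorithm.** We use the following guarantee of Liu et al. (2022) for two-step weakly revealing POMDPs. Consider a POMDP with $Z$ latent states, $U$ actions, $O$ observations, and horizon $H'$, whose rewards are known $[0,1]$-valued functions of the observations. For $h<H'$, define the matrix
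$$M_h[(\sigma,o,o'),z]:=\Pr(o_h=o,\ o_{h+1}=o'\mid z_h=z,\ \text{action }\sigma\text{ at step }h).$$
Suppose that $\|M_hv\|_2\ge\alpha\|v\|_2$ for all $h$ and $v$. Then multi-step optimistic maximum likelihood estimation returns an $\varepsilon$-optimal policy, with probability $1-\delta$, after $\mathrm{poly}(Z,U,O,H',\alpha^{-1},\log\frac1{\varepsilon\delta})\,\varepsilon^{-2}$ episodes.

**Theorem 3.1** (Upper Bound – Markovian). *Some algorithm has, on every Markovian Sleeping MDP,*
$$\mathrm{Reg}(\mathfrak A,T)\le \mathrm{poly}(S,A!,H,\log T)\,T^{2/3}.$$

*Proof.* Take $H'=H+1$, and let the actions of the POMDP be the rankings. The observation is $o_h=(s_{h-1},a_{h-1},s_h)$ and the latent state is $(o_h,\mathcal A_h)$. Undefined coordinates at the first and last steps are fixed arbitrarily. The reward of stage $h$ is a function of $o_{h+1}$, and $O=S^2A$.

Fix a vector $v$ and an observation $o$. Let $m_o$ be the block of $M_hv$ whose first observation is $o$, and put
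$$F_o(\mathcal W):=\sum_{\emptyset\ne\mathcal B\subseteq\mathcal W}v(o,\mathcal B).$$
A ranking that lists $\mathcal W$ last executes an action of $\mathcal W$ exactly when the available set is contained in $\mathcal W$. Hence $F_o(\mathcal W)$ is a sum of at most $O$ entries of $m_o$, and $|F_o(\mathcal W)|\le\sqrt O\|m_o\|_2$. By Möbius inversion,
$$|v(o,\mathcal B)|=\Big|\sum_{\mathcal W\subseteq\mathcal B}(-1)^{|\mathcal B\setminus\mathcal W|}F_o(\mathcal W)\Big|\le2^A\sqrt O\,\|m_o\|_2 .$$
Squaring and summing over $\mathcal B$ and $o$ shows that $\alpha=(8^AO)^{-1/2}$ is admissible. Run the cited algorithm with $\varepsilon=K^{-1/3}$ and $\delta=1/K$, and play its output in the remaining episodes. ∎

**Lower Bound.** The exponent cannot be improved, even with constantly many states and actions.

**Theorem 3.2** (Lower Bound – Markovian). *Let $H\ge30$ and $H\le K\le2^{H/6}$. For every algorithm $\mathfrak A$, there is a Markovian Sleeping MDP with $S=3$, $A=4$, and $V^*_{\rm ND}=V^*_{\rm PS}$ on which*
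$$\mathrm{Reg}(\mathfrak A,T)\ge\tfrac1{140}(HT)^{2/3}.$$

*Proof Sketch.* With a small probability $\varepsilon$, all actions are initially available. They stay available as long as the agent spells a secret binary word, and spelling the whole word raises the value by order $H\varepsilon$. The agent can test a prefix only by ranking a fatal action first. Such a test costs order $H$ and yields order $\varepsilon^2$ information. The full proof is in Appendix B.1. ∎

With disclosure, the same instances admit regret $\widetilde{\mathcal O}(H\sqrt T+H^4)$ (Drago et al., 2025, Theorem 4.1).

## 4. No Disclosure: Memoryless Case

**Policies, Value Functions, and Optimality.** Call $x=(h,s,a)$ a *node*, write $R(x)=R_h(s,a)$, and let $\mathcal X_h$ be the set of nodes of stage $h$. Add a root $x_0$, with $\mathcal X_0=\{x_0\}$ and $R(x_0)=0$.

After a node $x\in\mathcal X_h$ with $h<H$, the environment draws the *menu*
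$$\mathcal Y=\{(h+1,s_{h+1},a):a\in\mathcal A_{h+1}\}\subseteq\mathcal X_{h+1}.$$
Under memoryless availability, the law of $\mathcal Y$ given the past depends only on $x$. For a table $w:\mathcal X_{h+1}\to\mathbb R$, define
$$\Phi_x(w):=\mathbb E\big[\max_{y\in\mathcal Y}w(y)\big].$$
The map $\Phi_x$ is monotone and positively homogeneous.

To *submit* $w$ means to observe $s_{h+1}$ and rank the actions by decreasing $w(h+1,s_{h+1},\cdot)$, breaking ties in a fixed order. The next node then maximizes $w$ over $\mathcal Y$. Finally, set $Q^*=R$ on $\mathcal X_H$ and $Q^*(x)=R(x)+\Phi_x(Q^*)$ on the earlier layers.

**Proposition 4.1.** *Under memoryless availability, $V^*_{\rm ND}=V^*_{\rm PS}=Q^*(x_0)$.*

*Proof.* This is the argument of Boutilier et al. (2018). With disclosure, the problem is an MDP on pairs $(s,\mathcal B)$. Neither its reward nor the law of its next pair depends on $\mathcal B$. By backward induction, its optimal action-value function is $Q^*$. Submitting $Q^*$ executes a greedy action of this MDP at every stage. ∎

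**Lower Bound.** When all actions are always available, the protocol is standard RL. The following is therefore Theorem 9 of Domingues et al. (2021), under its mild size conditions on $S$, $A$, and $H$.

**Theorem 4.2** (Lower Bound – Memoryless). *For $T\ge H^2SA$, every algorithm has regret $\Omega(H\sqrt{SAT})$ on some instance.*

**Algorithm.** One call to the controller reveals the maximum of only one table. A randomized call, however, gives an unbiased estimate of the *difference* between two maxima.

**Lemma 4.3** (One-Call Identity). *Fix tables $w$ and $g$. Submit $w+\xi g$, where $\xi$ is uniform on $[0,1]$ and independent of the menu, and let $y$ be the next node. Then*
$$\mathbb E[g(y)]=\Phi_x(w+g)-\Phi_x(w).$$

*Proof.* For a fixed menu, $\psi(\xi)=\max_{y'\in\mathcal Y}(w+\xi g)(y')$ is piecewise linear. At all but finitely many $\xi$, every maximizer $y$ satisfies $g(y)=\psi'(\xi)$. Integrate over $\xi$ and average over the menu. ∎

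Now let $u_1,u_2,\dots$ be tables chosen adaptively at the successive visits to $x$. At visit $n$, apply the lemma with $w=(n-1)u_{n-1}$ and $w+g=nu_n$. The conditional means telescope to $n\Phi_x(u_n)$. Hence the plain average of *all* past observations estimates the value of the *latest* table, which overcomes the obstacle of Example 1.

The estimate is noisy if $u_n$ moves quickly, so we let $u_n$ follow the optimistic action values with a lag. Set
$$L=\ln(3SAHT),\qquad \lambda=\min\Big\{\sqrt{\tfrac{SAL}{T}},\ \tfrac1{100H^3L}\Big\},\qquad \alpha_n=\tfrac{H+1}{H+n}.$$
All quantities indexed by $n$ are kept separately for each node.

> **Algorithm 2: `RankQ`.** Initialize $\widehat Q=R$ on $\mathcal X_H$ and $\widehat Q=H$ elsewhere. Set $u_0\equiv H$ at every node. In each episode, start from $x=x_0$ and repeat for $h=0,\dots,H-1$:
> 1. Let this be the $n$-th visit to $x$. Let $q_n$ be the restriction of $\widehat Q$ to $\mathcal X_{h+1}$, and let $c_n=\widehat Q(x)-R(x)$.
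> 2. Set $u_n=(1-\alpha_n)u_{n-1}+\alpha_nq_n$ and $g_n=nu_n-(n-1)u_{n-1}$.
> 3. Draw $\xi$ uniformly from $[0,1]$, submit $(n-1)u_{n-1}+\xi g_n$, and observe the next node $y_n$.
> 4. Set $X_n=g_n(y_n)-c_n$ and
> $$\mu_n=\frac1n\sum_{i\le n}g_i(y_i),\qquad b_n=\frac1n\Big(\lambda\sum_{i\le n}X_i^2+\frac L\lambda\Big).$$
> 5. Update $\widehat Q(x)\leftarrow\min\{\widehat Q(x),\,R(x)+\max\{0,\mu_n+b_n\}\}$ and move to $x\leftarrow y_n$.

Each step takes $\mathcal O(SA+A\log A)$ operations, and the algorithm stores $\mathcal O(HS^2A^2)$ numbers.

**Theorem 4.4** (Upper Bound – Memoryless). *On every memoryless Sleeping MDP, and for every $K\ge1$,*
$$\mathrm{Reg}(\texttt{RankQ},T)\le44\,H\sqrt{SATL^3}+1105\,H^4SAL^3 .$$
*In particular, the regret is $\widetilde{\mathcal O}(H\sqrt{SAT})$ for $T\ge H^6SA$.*

*Proof Sketch.* The error $n(\mu_n-\Phi_x(u_n))$ is a martingale, so no union bound over sets, rankings, or tables is needed. The same telescoping identity shows that the lag costs at most a fraction $1/H$ of the overestimation at the next stage. These costs compound to a factor of at most $e$. Finally, the squares $X_n^2$ sum to $\mathcal O(H^2)$ per episode in expectation, plus a term that the choice of $\lambda$ absorbs. The full proof is in Appendix C. ∎

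## 5. Discussion and Conclusions

Table 1 collects the results, omitting logarithmic factors.

| Availability | Per-stage disclosure, upper bound (Drago et al.) | No disclosure, lower bound | No disclosure, upper bound |
|---|---|---|---|
| Independent | $H\sqrt{SAT}+H^6S^3A2^A$ | $H\sqrt{SAT}$ | $H\sqrt{SAT}+H^4SA$ |
| Memoryless | as for Markovian | $H\sqrt{SAT}$ | $H\sqrt{SAT}+H^4SA$ |
| Markovian | $H\sqrt{SAT2^A}+H^4S^2A4^A$ | $(HT)^{2/3}$ for $H\le K\le2^{H/6}$ | $\mathrm{poly}(S,A!,H)\,T^{2/3}$ |

*Table 1. Regret with and without disclosure.*

**Reporting the Executed Action.** One could treat the controller entirely as part of the environment and hide $a_h$ as well. Proposition 4.1 still holds, but learning becomes strictly harder.

**Theorem 5.1** (Lower Bound – Unreported Actions). *Suppose the agent observes only states and rewards. Let $S,H\ge4$, $A\ge2$, and $T\ge H^2SA^2$. Every algorithm has regret $\Omega(AH\sqrt{ST})$ on some instance with independent availability.*

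The proof is in Appendix B.2.

**Future Works.** We do not claim that the additive term $H^4SA$ is optimal. In standard RL the minimax rate holds at every sample size (Zhang et al., 2024), and we do not know whether this remains true without disclosure. The optimal prefactor in the Markovian case and the exact rate with unreported actions are also not determined here.

## A. Related Works

**Varying Action Sets.** Rankings are the usual policies in sleeping bandits (Kanade et al., 2009; Kleinberg et al., 2010). Boutilier et al. (2018) proved their optimality in MDPs with stochastic action sets. Following Drago et al. (2025), Chen & Zhang (2026) gave tighter regret bounds for observed action sets. Merlis (2024) obtained optimal leading terms for the related problem of one-step lookahead, where the outcomes of all actions are observed.

**Cascading RL.** The closest feedback model is that of Du et al. (2024), in which a user clicks the first attractive item of a list. They allow a cap on the list length, but assume mutually independent attractions and stage-independent dynamics. Their bound $\widetilde{\mathcal O}(H\sqrt{HSAK})$ is a factor $\sqrt H$ above the lower bound for their setting. For stage-dependent dynamics, replacing $S$ by $SH$ turns it into $\widetilde{\mathcal O}(H^{3/2}\sqrt{SAT})$. For full rankings, Theorem 4.4 improves this leading term by $\sqrt H$ and allows arbitrary correlations.

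**Minimax Regret Bounds for RL.** Optimistic Q-learning (Jin et al., 2018) evaluates one value function per sample, which suits our feedback, but its bounds lose at least $\sqrt H$. Optimal rates have been obtained by re-evaluating old samples (Azar et al., 2017; Zhang et al., 2024) or by evaluating an additional reference function (Zhang et al., 2020). Applied directly here, both approaches would require seeing the set.

**Techniques.** The telescoping target comes from Speedy Q-learning (Azar et al., 2011), which computes two maxima on each sample. The step size $\alpha_n$ is that of Jin et al. (2018). Lemma 4.3 is the envelope theorem, and estimating such an integral by one randomized call is a device from mechanism design (Archer et al., 2004; Babaioff et al., 2015). The bonus is an empirical Bernstein bound in the style of Howard et al. (2021). What is new is their combination into an estimator for hidden sets, together with the lag analysis of Lemma C.3. Theorem 3.2 adapts the idea behind the $T^{2/3}$ lower bound of Chen et al. (2023) for revealing POMDPs. In our setting the observation mechanism is fixed by the protocol and cannot be designed freely.

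## B. Omitted Proofs of the Lower Bounds

We write $\mathrm{kl}(p,q)$ for the divergence between Bernoulli laws, and use the standard bounds
$$p\ln\frac1q-\ln2\le\mathrm{kl}(p,q)\le\frac{(p-q)^2}{q(1-q)}.$$

### B.1. Proof of Theorem 3.2

**Construction of the Instances.** Let $n=\lfloor H/2\rfloor-1$, $\bar H=H-n-1$, and $\varepsilon=(n/K)^{1/3}$. Then $n\ge H/3\ge10$, $\bar H\ge H/2$, and $\varepsilon\le1$.

The states are $\bar s$ and two absorbing states $s^+,s^-$. The reward is 1 in $s^+$ and 0 elsewhere. The action space is $\mathcal A=\{0,1,a^+,a^-\}$. From $\bar s$, the transitions are as follows.

- At stages $h\le n$, actions $0$ and $1$ stay in $\bar s$, while $a^+$ and $a^-$ lead to $s^-$.
- At stage $n+1$, action $a^+$ leads to $s^+$, and the others lead to $s^-$.

A *fresh* set is an independent uniform choice between $\{0,1,a^+\}$ and $\{0,1,a^-\}$. Fix $\theta\in\{0,1\}^n$. The first set is $\mathcal A$ with probability $\varepsilon$ and is fresh otherwise. If $h\le n$, $\mathcal A_h=\mathcal A$, and $a_h=\theta_h$, then $\mathcal A_{h+1}=\mathcal A$. In every other case, $\mathcal A_{h+1}$ is fresh.

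Under any policy, even with disclosure, $a^+$ is available at stage $n+1$ with probability at most $(1+\varepsilon)/2$. Spelling $\theta$ and then ranking $a^+$ first attains this probability. Hence
$$V^*_{\rm ND}=V^*_{\rm PS}=\bar H(1+\varepsilon)/2.$$

**Analysis.** In a given episode, let $d+1\le n+1$ be the first stage at which $a^+$ or $a^-$ is ranked first, if there is one. Until then, the agent executes its top choices $w\in\{0,1\}^d$ and learns nothing. Call $w$ the *query*. Its *answer* is whether the top-ranked action is executed at stage $d+1$.

The answer is positive with probability $(1+\varepsilon)/2$ if $w$ is a prefix of $\theta$, and with probability $1/2$ otherwise. After either answer, all later sets are fresh, and a negative answer determines the current set. Given the answer, the remaining observations therefore have a law that depends on neither $\theta$ nor $\varepsilon$. An episode without a query gives no information and no reward.

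Call a query *early* if $d<n$, and a *hit* if $w=\theta$. Conditionally on the query, the expected loss of the episode satisfies the following.

- A hit loses at least $0$.
- Every other episode reaches $s^+$ with probability at most $1/2$, and so loses at least $\bar H\varepsilon/2$.
- An early query reaches $s^+$ only if its answer is negative and the fresh set of stage $n+1$ contains $a^+$. This has probability at most $1/4$, so the episode loses at least $\bar H/4$.

Let $\mathbb P_0$ be the law of the interaction when $\varepsilon$ is replaced by $0$. It does not depend on $\theta$. At most $K$ words are queried, so some $\theta$ is hit with $\mathbb P_0$-probability $p_0\le K2^{-n}\le2^{-n/2}$. Fix this $\theta$. In its instance, let $p$ be the probability of at least one hit, and let $N$ be the number of early queries.

Truncate the transcript just before the answer to the first hit. In the truncated transcript, only answers to early queries can have different conditional laws under $\mathbb P_\theta$ and $\mathbb P_0$. Each contributes a divergence of at most $\varepsilon^2$. The chain rule and data processing give
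$$\varepsilon^2\,\mathbb E_\theta[N]\ge\mathrm{kl}(p,p_0)\ge(pn/2-1)\ln2 .$$

If $p\le1/2$, the regret is at least $\bar HK\varepsilon/4$. If $p>1/2$, then $\varepsilon^2\mathbb E_\theta[N]\ge n/12$, and the regret is at least $\bar Hn/(48\varepsilon^2)$. In both cases it is at least
$$\frac{\bar Hn^{1/3}K^{2/3}}{48}\ge\frac{(HT)^{2/3}}{140}.\qquad∎$$

### B.2. Proof of Theorem 5.1

**Construction of the Instances.** Let $d=\lfloor A/2\rfloor$, $m=\lfloor H/2\rfloor$, $J=(S-3)(m-1)$, and $\varepsilon=\frac d4\sqrt{J/K}\le\frac14$. The states are $\bar s$, two absorbing states $s^\pm$, and $S-3$ test states. The reward is 1 in $s^+$ at stages after $m$, and 0 otherwise.

At each stage $h<m$, regardless of the action, the process leaves $\bar s$ for a uniformly chosen test state with probability $1/(m-h)$. The stage and state of arrival form a *cell* $c$, which is uniform over $J$ possibilities.

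In a test state, the available set is uniform over $d$ disjoint pairs $\{a_i^0,a_i^1\}$. Elsewhere all actions are available. Given $\theta\in\{0,1\}^{J\times d}$, action $a_i^b$ in cell $c$ leads to $s^+$ with probability $\frac12+\varepsilon\mathbb 1\{b=\theta_{c,i}\}$, and to $s^-$ otherwise.

**Analysis.** The only informative observation in an episode is whether $s^+$ is reached. Its probability lies in $[\frac12,\frac34]$. Flipping $\theta_{c,i}$ changes this probability by $\varepsilon/d$ in cell $c$ and leaves it unchanged in the other cells. The divergence between the two laws of the interaction is thus at most
$$\frac KJ\cdot\frac{16\varepsilon^2}{3d^2}=\frac13 .$$
By Pinsker's inequality, their total variation distance is below $1/2$.

The current cell is independent of the past. So, for uniformly random $\theta$, the ranking submitted there misorders each pair with probability at least $1/4$. Each misordered pair costs $(H-m)\varepsilon/d$. The average regret is therefore at least
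$$\frac{K(H-m)\varepsilon}4\ge\frac{Hd\sqrt{JK}}{32}=\Omega(AH\sqrt{ST}).\qquad∎$$

## C. Proof of Theorem 4.4

### C.1. Notation

Let $x_{k,h}$ be the node at stage $h$ of episode $k$. Let $\mathcal F_{k,h}$ be the full history up to the arrival at $x_{k,h}$, before the next menu and $\xi$ are drawn. Let $\widehat Q_k$ be the table at the start of episode $k$. A node is updated only after its successor is observed, so the $q_n$ and $c_n$ used in episode $k$ are computed from $\widehat Q_k$. At most $SAH$ nodes lie outside $\mathcal X_H$, and $\sum_{n\le K}1/n\le L$.

For a fixed node $x\notin\mathcal X_H$, let $\mathbb E_n$ denote conditional expectation at the arrival of its $n$-th visit, and put
$$\phi_n:=\Phi_x(u_n),\qquad D_n:=(u_n-q_n)(y_n).$$
The table $\widehat Q$ never increases and satisfies $R\le\widehat Q\le H$. By induction,
$$0\le q_n\le u_n\le u_{n-1}\le H,\qquad 0\le D_n\le H,\qquad 0\le c_n\le H. \tag{1}$$
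The update of $u_n$ can be written $(n-1)u_{n-1}=(H+n)u_n-(H+1)q_n$. Therefore
$$g_n(y_n)=q_n(y_n)-HD_n,\qquad |X_n|\le2H^2. \tag{2}$$
Lemma 4.3 and homogeneity give $\mathbb E_n[g_n(y_n)]=n\phi_n-(n-1)\phi_{n-1}$. Hence, on every sample path,
$$\sum_{i\le n}\mathbb E_i[g_i(y_i)]=n\phi_n. \tag{3}$$

### C.2. High Probability Events

Call an update *accurate* if $|\mu_n-\phi_n|\le b_n$. Call episode $k$ *good* if all updates of earlier episodes are accurate. Whether an episode is good is determined at its start, and the good episodes form an initial segment.

**Lemma C.1.** *With probability at least $1-1/T$, all updates are accurate.*

*Proof.* Fix $x$ and a sign, and let $t_i=\pm\lambda X_i$. By (2), $|t_i|\le1/2$, so $e^{t_i-t_i^2}\le1+t_i$. It follows that $\mathbb E_i\exp(t_i-\mathbb E_it_i-t_i^2)\le1$. Thus
$$\exp\Big(\sum_{i\le n}\big(t_i-\mathbb E_it_i-t_i^2\big)\Big),$$
held constant between visits to $x$, is a nonnegative supermartingale. By Ville's inequality, it ever exceeds $e^L$ with probability at most $e^{-L}$.

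Since $c_i$ is known at the arrival of visit $i$, (3) gives $\sum_{i\le n}(X_i-\mathbb E_iX_i)=n(\mu_n-\phi_n)$. Outside the failure events for the two signs, we therefore have, for all $n$,
$$n|\mu_n-\phi_n|\le\lambda\sum_{i\le n}X_i^2+\frac L\lambda=nb_n .$$
A union bound over signs and nodes gives failure probability at most $2SAHe^{-L}\le1/T$. ∎

### C.3. Technical Lemmas

**Lemma C.2** (Optimism). *If episode $k$ is good, then $\widehat Q_k\ge Q^*$.*

*Proof.* The claim holds for $k=1$. Suppose episode $k+1$ is good. Then episode $k$ is good and its updates are accurate. For each of these updates, (1) and the induction hypothesis give $u_n\ge q_n\ge Q^*$. Hence $R(x)+\mu_n+b_n\ge R(x)+\phi_n\ge Q^*(x)$. ∎

**Lemma C.3** (Cost of the Lag). *Let $N$ be the number of visits to $x$ in good episodes. On every sample path,*
$$\sum_{n\le N}\mathbb E_n[D_n]\le\frac1H\sum_{n\le N}\mathbb E_n[(q_n-Q^*)(y_n)]. \tag{4}$$

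*Proof.* Assume $N\ge1$. By (2) and (3),
$$H\sum_{n\le N}\mathbb E_n[D_n]=\sum_{n\le N}\big(\mathbb E_n[q_n(y_n)]-\phi_N\big).$$
By Lemma C.2 and (1), $\phi_N\ge\Phi_x(Q^*)$. Also $\Phi_x(Q^*)\ge\mathbb E_n[Q^*(y_n)]$, because $y_n$ belongs to the menu. ∎

**Lemma C.4** (One-Step Overestimation). *With the same $N$, on every sample path,*
$$\sum_{n\le N}\big(c_n-\mathbb E_n[q_n(y_n)]\big)\le\sum_{n\le N}\mathbb E_n[D_n]+3H^2L+\frac{2L^2}\lambda+2\lambda L\sum_{n\le N}X_n^2. \tag{5}$$

*Proof.* For $2\le n\le N$, update $n-1$ is accurate, so $c_n\le\phi_{n-1}+2b_{n-1}$. Since $c_1\le H$ and $\phi_N,b_N\ge0$,
$$\sum_{n\le N}c_n\le H+\sum_{n\le N}\phi_n+2\sum_{n\le N}b_n .$$
By the definition of $b_n$,
$$\sum_{n\le N}b_n\le L\Big(\lambda\sum_{n\le N}X_n^2+\frac L\lambda\Big).$$

It remains to bound $\phi_n$. The submitted table is $(1-\xi)(n-1)u_{n-1}+\xi nu_n$. For $\xi>0$, it is a positive multiple of a table $v$ with $u_n\le v\le u_{n-1}$. Therefore
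$$\max_{y\in\mathcal Y}u_n(y)\le\max_{y\in\mathcal Y}v(y)=v(y_n)\le u_{n-1}(y_n)\le u_n(y_n)+\alpha_nH .$$
Now $u_n(y_n)=q_n(y_n)+D_n$ and $\alpha_n\le2H/n$. Taking conditional expectations gives
$$\phi_n\le\mathbb E_n[q_n(y_n)]+\mathbb E_n[D_n]+2H^2/n .$$
Sum over $n$ and use $H+2H^2L\le3H^2L$. ∎

**Lemma C.5** (Total Variance). *Let $Z_{k,h}=Q^*(x_{k,h})+\sum_{j<h}R(x_{k,j})$. Then*
$$\mathbb E\Big[\sum_{j\ge h}R(x_{k,j})\,\Big|\,\mathcal F_{k,h}\Big]\le Q^*(x_{k,h}),\qquad \mathbb E\sum_{h<H}(Z_{k,h+1}-Z_{k,h})^2\le H^2 .$$

*Proof.* The next node belongs to the menu, so $(Z_{k,h})_h$ is a supermartingale. It takes values in $[0,H]$, and its last term is the return of the episode. This gives the first claim.

The process $Y_h=H-Z_{k,h}$ is a nonnegative submartingale. Hence
$$\mathbb E[(Y_{h+1}-Y_h)^2]=\mathbb E[Y_{h+1}^2-Y_h^2]-2\,\mathbb E[Y_h(Y_{h+1}-Y_h)]\le\mathbb E[Y_{h+1}^2-Y_h^2].$$
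Summing over $h$ gives the second claim. ∎

### C.4. Regret Bound

Let $\sum_k'$ denote the sum over good episodes. Write $X_{k,h}$ and $D_{k,h}$ for the values of $X_n$ and $D_n$ at the visit to $x_{k,h}$. In a good episode, Lemma C.2 gives
$$\Delta_{k,h}:=\widehat Q_k(x_{k,h})-Q^*(x_{k,h})\in[0,H].$$
Define the finite quantities
$$U_h:=\mathbb E{\sum_k}'\Big(\widehat Q_k(x_{k,h})-\sum_{j\ge h}R(x_{k,j})\Big),\qquad W:=\mathbb E{\sum_k}'\sum_{h<H}X_{k,h}^2,$$
$$\Gamma:=SAH\Big(3H^2L+\frac{2L^2}\lambda\Big)+2\lambda LW .$$
Goodness is determined at the start of an episode, so the tower property applies inside $\mathbb E\sum_k'$. We have $U_H=0$, and Lemma C.5 gives
$$\mathbb E{\sum_k}'\Delta_{k,h}\le U_h. \tag{6}$$
By Proposition 4.1 and Lemma C.2, the good episodes contribute at most $U_0$ to the regret. By Lemma C.1, the others contribute at most $T\cdot(1/T)$. Hence
$$\mathrm{Reg}(\texttt{RankQ},T)\le U_0+1. \tag{7}$$

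**Recursion over Stages.** Sum (4) over $x\in\mathcal X_h$, take expectations, and apply (6). This gives
$$\mathbb E{\sum_k}'D_{k,h}\le U_{h+1}/H. \tag{8}$$
Next,
$$U_h-U_{h+1}=\mathbb E{\sum_k}'\big(\widehat Q_k(x_{k,h})-R(x_{k,h})-\widehat Q_k(x_{k,h+1})\big),$$
which is the expectation of the left side of (5), summed over $x\in\mathcal X_h$. By (5) and (8),
$$U_h\le(1+1/H)\,U_{h+1}+\Gamma_h,$$
where the numbers $\Gamma_h$ are nonnegative and sum to at most $\Gamma$. Unrolling from $U_H=0$ yields
$$U_h\le e\Gamma\qquad\text{for all }h. \tag{9}$$

**Bound on $W$.** By (2),
$$X_{k,h}=(Z_{k,h+1}-Z_{k,h})+(\Delta_{k,h+1}-\Delta_{k,h})-HD_{k,h}.$$
In good episodes the $\Delta$'s and $D$'s lie in $[0,H]$, so
$$X_{k,h}^2\le3(Z_{k,h+1}-Z_{k,h})^2+3H(\Delta_{k,h}+\Delta_{k,h+1})+3H^3D_{k,h}.$$
Lemma C.5, together with (6), (8), and (9), gives
$$W\le3H^2K+6eH^2\Gamma+3eH^3\Gamma\le3HT+25H^3\Gamma .$$

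**Conclusion.** Substitute this bound into the definition of $\Gamma$. Since $50\lambda LH^3\le1/2$, rearranging gives
$$\Gamma\le6SAH^3L+\frac{4SAHL^2}\lambda+12\lambda LHT .$$
We have $\lambda\le\sqrt{SAL/T}$ and $1/\lambda\le\sqrt{T/(SAL)}+100H^3L$. Therefore
$$\Gamma\le16H\sqrt{SATL^3}+406H^4SAL^3 .$$
By (7) and (9), the regret is at most $e\Gamma+1\le44H\sqrt{SATL^3}+1105H^4SAL^3$. ∎
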